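# Optimal Rényi uncertainty relations for mutually unbiased bases with arbitrary indices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the minimum of the sum of two Rényi entropies, with arbitrary indices $\alpha$ and $\beta$, for every pair of mutually unbiased bases in every finite dimension $n$. When $1/\alpha+1/\beta\ge2$ this minimum is the Maassen–Uffink value. We show that in the rest of the plane it is given by an explicit minimization over one angle, and is attained by a superposition of one vector from each basis. The lower bound holds for mixed states and for any two discrete measurements with overlap $c<1$, with $n$ replaced by $c^{-2}$. For unbiased bases and $\alpha,\beta\ge3/2$ we obtain the whole optimal trade-off between the two entropies. We also show that no uncertainty relation exists between the lattice $\mathbb Z^d$ and the torus when $1/\alpha+1/\beta<2$.

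*Key words:* Entropic uncertainty relation, Rényi entropy, non-conjugated indices, mutually unbiased bases

## 1. Introduction

An entropic uncertainty relation limits how concentrated the outcome distributions of two measurements can be in the same state. The basic finite-dimensional example is a pair of mutually unbiased bases, such as two bases linked by the discrete Fourier transform. For Rényi entropies with conjugated indices, the best bound for such a pair is that of Maassen and Uffink [1], and basis vectors attain it.

Zozor, Portesi and Vignat [2] studied uncertainty relations in the whole plane of indices $(\alpha,\beta)$. For position and momentum they proved that no relation survives above the conjugacy curve. In finite dimension a relation does survive there, but basis vectors need no longer be minimizers. The optimal bound was later found for the qubit [3]. To our knowledge it has remained unknown in general dimension, even for two collision entropies.

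We solve this problem for all mutually unbiased bases and all indices. The main tool compares the two outcome distributions of a state with the two coordinates of a point drawn uniformly from a plane region. The uncertainty problem then becomes a problem about convex curves, which can be solved exactly.

Section 2 fixes the notation and reviews the known bounds. Section 3 states and discusses the results, and Section 4 concludes. The proofs are in the appendices.

## 2. Previous results on entropic uncertainty relations

Let $A=\{A_j\}$ and $\widetilde A=\{\widetilde A_l\}$ be two discrete measurements, that is, finite or countable families of positive operators summing to the identity. A density operator $\rho$ gives the distributions $p_j=\operatorname{tr}(\rho A_j)$ and $q_l=\operatorname{tr}(\rho\widetilde A_l)$. As in [2], we work with the exponential of the Rényi entropy, the entropy power
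$$
N_\lambda(A)=\Big(\sum_j p_j^\lambda\Big)^{\frac1{1-\lambda}} .
$$
It has its usual limiting meaning for $\lambda=0,1,\infty$ and is nonincreasing in $\lambda$. We set
$$
c=\sup_{j,l}\big\|\widetilde A_l^{1/2}A_j^{1/2}\big\|,\qquad n=c^{-2},\qquad \gamma=\arccos c,
$$
and assume throughout that the overlap $c$ is less than $1$. In general $n$ need not be an integer. Two orthonormal bases $\{a_j\}$ and $\{\tilde a_l\}$ are *mutually unbiased* if all the numbers $|\langle a_j|\tilde a_l\rangle|$ are equal. For such bases $n$ is the dimension.

Following [2], we divide the plane of indices into
$$
\mathcal D_0=\Big\{\frac1\alpha+\frac1\beta<2\Big\},\qquad \mathcal D=[0,\infty]^2\setminus\mathcal D_0 .
$$
In $\mathcal D$ one has
$$
N_\alpha(A)\,N_\beta(\widetilde A)\ge n \tag{1}
$$
by [1] and its extension to general measurements [4]. For unbiased bases, every basis vector gives equality.

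In $\mathcal D_0$, the bound $4/(1+c)^2$ of Deutsch [5,1] holds for all indices and is optimal for bases at $(\infty,\infty)$. For unbiased bases, Larsen [6] and Luis [7] obtained
$$
N_2(A)\,N_2(\widetilde A)\ge\Big(\frac{2n}{n+1}\Big)^2 . \tag{2}
$$
This constant is quoted in [2] for all indices, but at $(\infty,\infty)$ one has to replace $n$ by $\sqrt n$ in it.

For pure qubit states, the optimal bound was found at $(2,2)$ in [8] and for all indices in [3]. In higher dimension, bounds for arbitrary indices have been derived from the Landau–Pollak inequality [9], and further bounds come from majorization [10,11,12]. The optimal trade-off between two entropies is studied systematically in [13].

## 3. Optimal relations for entropies of arbitrary indices

### 3.1. Discrete–discrete case

#### 3.1.1. A comparison with plane regions

To a probability vector $p$ we associate a positive random variable $Z_p$ by
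$$
\Pr(Z_p>t)=\sum_j\big(\sqrt{p_j}-t\big)_+^2,\qquad t\ge0 .
$$
Its density is $2\sum_j(\sqrt{p_j}-t)_+$. Termwise integration gives $\sum_jp_j^\lambda=\lambda(2\lambda-1)\,\mathbb E Z_p^{2\lambda-2}$ for $\lambda>1/2$. Write $\|Z\|_r=(\mathbb EZ^r)^{1/r}$, also for negative $r$. Then, for finite $\lambda>1/2$ with $\lambda\ne1$,
$$
N_\lambda(A)=C_\lambda\,\|Z_p\|_{2\lambda-2}^{-2},\qquad C_\lambda=\big(\lambda(2\lambda-1)\big)^{\frac1{1-\lambda}} . \tag{3}
$$

We call a region
$$
\Omega=\{(x,y):0<x<\ell,\ 0<y<h(x)\}
$$
*admissible* if $h$ is continuous and convex on $[0,\ell]$, $h(\ell)=0$, and $c\le-h'\le1/c$. We refer to $-h'$ as the slope, and we put $h=0$ beyond $\ell$.

**Result 1.** *For any two discrete measurements with overlap $c<1$ and any state, there is an admissible region $\Omega$ of area $c/2$ such that a point $(X,Y)$ uniformly distributed on $\Omega$ satisfies*
$$
\Pr(Z_p>t)\le\Pr(X>t),\qquad \Pr(Z_q>t)\le\Pr(Y>t)\qquad\text{for all }t\ge0 .
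$$

Appendix A contains the proof. It splits a vector into an $\ell^1$ part and an $\ell^2$ part, a classical device of real interpolation that underlies the rearrangement inequalities of Jodeit and Torchinsky [14]. What matters here is that this form of the argument loses no constant.

#### 3.1.2. The optimal bound and its minimizers

For $0\le\theta\le\gamma$ define
$$
M_\lambda(\theta)=\Big(\cos^{2\lambda}\theta+(n-1)^{1-\lambda}\sin^{2\lambda}\theta\Big)^{\frac1{1-\lambda}},
$$
by continuity when $\lambda=1$ or $\infty$. For integer $n$, this is the entropy power of a distribution with one entry $\cos^2\theta$ and $n-1$ equal entries.

Such distributions arise for unbiased bases. Take one vector from each basis, with phases chosen so that $\langle a_j|\tilde a_l\rangle=c$, and put
$$
\Psi_\theta=\frac{\sin(\gamma-\theta)\,a_j+\sin\theta\,\tilde a_l}{\sin\gamma}. \tag{4}
$$
The component of $\Psi_\theta$ on $a_j$ is $\cos\theta$, and its other components in the first basis have modulus $\sin\theta/\sqrt{n-1}$. The same holds in the second basis with $\gamma-\theta$ in place of $\theta$. Hence $N_\alpha(A)=M_\alpha(\theta)$ and $N_\beta(\widetilde A)=M_\beta(\gamma-\theta)$ in this state.

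Our main result is that no state gives a smaller product than the best state of the form (4).

**Result 2.** *Let $(\alpha,\beta)\in\mathcal D_0$. For any two discrete measurements with overlap $c<1$ and any state,*
$$
N_\alpha(A)\,N_\beta(\widetilde A)\ \ge\ B_{\alpha,\beta}(n):=\min_{0\le\theta\le\gamma}M_\alpha(\theta)\,M_\beta(\gamma-\theta). \tag{5}
$$
*For every pair of mutually unbiased bases, the bound is attained by a state (4). For such bases, if $\alpha,\beta\notin\{1,\infty\}$ and $B_{\alpha,\beta}(n)<n$, then every minimizing state is pure and of the form (4).*

This is proved in Appendix B. Together with (1), it gives the optimal constant for unbiased bases in the whole plane. The constant depends only on the dimension and the indices. In particular, it is the same for all pairs of unbiased bases of a given dimension.

For $n=2$, (5) is the bound of [3] for unbiased qubit bases, and at $(\infty,\infty)$ it is Deutsch's bound. The endpoints $\theta=0$ and $\theta=\gamma$ correspond to basis vectors and give the value $n$, so $B_{\alpha,\beta}(n)\le n$.

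For general measurements, (5) is the best bound depending only on the overlap whenever $c^{-2}$ is an integer. We do not claim optimality for other values of $c$.

#### 3.1.3. The full trade-off and the point (2,2)

When both indices are at least $3/2$, a single angle bounds the two entropies separately.

**Result 3.** *For any two discrete measurements with overlap $c<1$ and any state, there is $\theta\in[0,\gamma]$ such that*
$$
N_\alpha(A)\ge M_\alpha(\theta)\quad\text{and}\quad N_\beta(\widetilde A)\ge M_\beta(\gamma-\theta)\qquad\text{for all }\alpha,\beta\in[3/2,\infty].
$$

The proof is in Appendix C. For unbiased bases and these indices, every nondecreasing function of the two entropies therefore has the same infimum over all states as over the family (4). Some restriction on the indices is needed, since this family does not in general give the optimal trade-off for Shannon entropies [13].

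At the point $(2,2)$ considered by Larsen and Luis, the minimization in (5) can be carried out in closed form. Put $a=\sin(\gamma-\theta)/\sin\gamma$, $b=\sin\theta/\sin\gamma$ and $z=ab$. Then $a^2+b^2+2cz=1$ and $1/M_2(\theta)=c^2+(1-c^2)(1-b^2)^2$. It follows that
$$
\frac1{M_2(\theta)M_2(\gamma-\theta)}=c^2+(1-c^2)\,z^2\big[2c^2+(1-c^2)(4cz+z^2)\big].
$$
The right side increases with $z$, which is largest at $\theta=\gamma/2$. The optimal collision-entropy relation for unbiased bases is thus
$$
N_2(A)\,N_2(\widetilde A)\ge\left(\frac{4(n+\sqrt n)}{n+3\sqrt n+4}\right)^2 . \tag{6}
$$
It agrees with (2) for $n=2$. As $n\to\infty$, the constant in (6) tends to $16$, while the constant in (2) tends to $4$.

### 3.2. Discrete–continuous case

Now let $\Psi$ be a unit vector of $\ell^2(\mathbb Z^d)$ and let $\widehat\Psi$ be its normalized Fourier series on the torus. Here $N_\alpha(A)=\|\Psi\|_{2\alpha}^{2\alpha/(d(1-\alpha))}$, and $N_\beta(\widetilde A)$ is defined in the same way from $\widehat\Psi$. The sharp bound in $\mathcal D$ is $2\pi$, and the region $\mathcal D_0$ was left open in [2]. States of the same shape as (4) settle it.

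**Result 4.** *For the state space $\mathbb Z^d$ and any $(\alpha,\beta)\in\mathcal D_0$, the infimum of $N_\alpha(A)N_\beta(\widetilde A)$ is zero.*

The construction is given in Appendix D.

## 4. Conclusions

For two mutually unbiased bases, the optimal constant in the Rényi uncertainty relation is now known in every finite dimension and for every pair of indices. It equals $n$ in $\mathcal D$ and $B_{\alpha,\beta}(n)$ in $\mathcal D_0$, and a superposition of at most two basis vectors always attains it. The same expression extends the Maassen–Uffink inequality to $\mathcal D_0$ for arbitrary discrete measurements.

We have not determined the best overlap-dependent bound for non-integer $c^{-2}$, or the full trade-off when an index is below $3/2$. The sharp position–momentum constant below the conjugacy curve, also asked for in [2], is not addressed here.

## Appendix A. Proof of Result 1

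**1. A first region.** Put
$$
h(x)=c\sum_j(\sqrt{p_j}-x)_+,\qquad x>0,
$$
and let $\Omega$ be the region under this graph. The function $h$ is convex, and its slope is at least $c$ wherever $h>0$. The area of $\Omega$ is $c/2$, and $X$ has the same law as $Z_p$.

On Hilbert–Schmidt operators, consider the isometries $S:\xi\mapsto(A_j^{1/2}\xi)_j$ and $\widetilde S:\xi\mapsto(\widetilde A_l^{1/2}\xi)_l$. The operator $T=\widetilde SS^*$ acts on sequences of Hilbert–Schmidt operators by
$$
(Tf)_l=\sum_j\widetilde A_l^{1/2}A_j^{1/2}f_j .
$$
It is a contraction on $\ell^2$, and it has norm at most $c$ from $\ell^1$ to $\ell^\infty$. For $f=S\rho^{1/2}$ we have $\|f_j\|=\sqrt{p_j}$ and $\|(Tf)_l\|=\sqrt{q_l}$.

Fix $x>0$. Write $f_j=f_j'+f_j''$, where the two terms are nonnegative multiples of $f_j$ with norms $(\sqrt{p_j}-x)_+$ and $\min(\sqrt{p_j},x)$. Then $\sqrt{q_l}\le h(x)+\|(Tf'')_l\|$, so
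$$
\sum_l\big(\sqrt{q_l}-h(x)\big)_+^2\le\sum_j\min(p_j,x^2)=\frac2c\int_0^x\big(h(u)-h(x)\big)\,du=\Pr\big(Y>h(x)\big).
$$
This proves $\Pr(Z_q>t)\le\Pr(Y>t)$ for $0\le t<h(0+)$. If $h(0+)$ is finite, letting $x\to0$ covers the remaining values of $t$.

If the slope of $h$ never exceeds $1/c$, the proof is complete. This is the case for unbiased bases, where the slope is at most $cn=1/c$.

**2. Removing steep slopes.** Otherwise, let $(0,x_1)$ be the interval on which the slope exceeds $1/c$. For $x_0\ge x_1$ define
$$
\bar h(x)=h(x_0)+\frac{x_0-x}{c}\quad(x\le x_0),\qquad \bar h(x)=h(x)\quad(x\ge x_0).
$$
The region $\bar\Omega$ under $\bar h$ is admissible. Its area is continuous in $x_0$, is less than $c/2$ at $x_0=x_1$, and tends to infinity with $x_0$. Choose $x_0$ so that the area is $c/2$, and let $(\bar X,\bar Y)$ be uniform on $\bar\Omega$.

On $(0,x_0]$ the function $\bar h-h$ is concave, vanishes at $x_0$ and has integral zero. It is therefore first negative and then nonnegative. Hence $\Pr(\bar X>t)\ge\Pr(X>t)$ for all $t$.

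Below the height $t_0=h(x_0)$ the two regions coincide, so $\Pr(\bar Y>t)=\Pr(Y>t)$ for $t\le t_0$. For $t\ge t_0$ we have $\Pr(\bar Y>t)=(\bar h(0)-t)_+^2$.

Adding $\tau\ge0$ to the nonzero entries of a nonzero nonnegative vector increases its $\ell^2$ norm by at least $\tau$. Apply this to $\big((\sqrt{q_l}-t)_+\big)_l$ with $\tau=t-t_0$. For $t\ge t_0$ we obtain
$$
\sqrt{\Pr(Z_q>t)}\le\Big(\sqrt{\Pr(Z_q>t_0)}-(t-t_0)\Big)_+\le(\bar h(0)-t)_+ .
$$
Thus $\bar\Omega$ has the required properties. $\square$

## Appendix B. Proof of Result 2

### B.1. Reduction to a problem on convex curves

Let $\Omega_\theta$ be the region under
$$
h_\theta(x)=c\,(\cos\theta-x)_++c\,(n-1)\Big(\frac{\sin\theta}{\sqrt{n-1}}-x\Big)_+ .
$$
The regions $\Omega_\theta$, $0\le\theta\le\gamma$, are exactly the admissible regions of area $c/2$ whose slopes belong to $\{c,1/c\}$. Since $h_\theta(0)=\cos(\gamma-\theta)$, reflection in the diagonal takes $\Omega_\theta$ to $\Omega_{\gamma-\theta}$. The computation leading to (3) then gives, for a uniform point of $\Omega_\theta$,
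$$
M_\lambda(\theta)=C_\lambda\|X\|_{2\lambda-2}^{-2},\qquad M_\lambda(\gamma-\theta)=C_\lambda\|Y\|_{2\lambda-2}^{-2}. \tag{7}
$$

The bound $B_{\alpha,\beta}(n)$ is continuous in the indices. Also $N_1\ge N_\lambda$ for $\lambda>1$, and $N_\infty=\lim_{\lambda\to\infty} N_\lambda$. It is therefore enough to treat $\alpha,\beta\notin\{1,\infty\}$, and by symmetry we may assume $\alpha\le\beta$. Then $r=2\alpha-2$ and $s=2\beta-2$ satisfy
$$
-1<r\le s,\qquad r\ne0,\qquad s>0,\qquad (r+1)(s+1)>1. \tag{8}
$$
For $(X,Y)$ uniform on $\Omega$, define
$$
J(\Omega)=\ln\|X\|_r+\ln\|Y\|_s-\ln|\Omega| .
$$
This functional is unchanged by separate dilations of the two axes.

**Proposition.** *Under (8), $J$ attains its maximum over admissible regions. The upper boundary of any maximizer is either one segment, or two segments with slopes $1/c$ and $c$.*

Assume the Proposition for the moment. All the triangles have the same value of $J$, so the maximum is attained at some $\Omega_\theta$. Result 1, (3) and (7) give
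$$
N_\alpha(A)N_\beta(\widetilde A)\ \ge\ \frac{4C_\alpha C_\beta}{c^2}\,e^{-2J(\Omega)}\ \ge\ B_{\alpha,\beta}(n),
$$
which is (5). For unbiased bases, a state (4) gives equality.

Now suppose that the bases are unbiased, that $B_{\alpha,\beta}(n)<n$, and that $\rho$ is a minimizer. The region built in step 1 of Appendix A must maximize $J$. It is not a triangle, because triangles give the value $n$. Hence it is some $\Omega_\theta$, and $p$ has one entry $\cos^2\theta$ and $n-1$ equal entries.

Equality also forces $Z_q$ and $Y$ to have the same law. Therefore $\sqrt{q_l}=h(0)=c\sum_i\sqrt{p_i}$ for some $l$. This is the case of equality in the triangle inequality for
$$
\langle\tilde a_l|\rho^{1/2}=\sum_i\langle\tilde a_l|a_i\rangle\,\langle a_i|\rho^{1/2},
$$
so all the summands are nonnegative multiples of one vector. Thus $\rho$ is pure, with components $\sqrt{p_i}\,\langle a_i|\tilde a_l\rangle/c$ up to a common phase. This is the state (4).

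### B.2. A lemma on power functions

We write $\varphi[a,b]=(\varphi(b)-\varphi(a))/(b-a)$.

**Lemma.** *Let $\varphi'(z)=Cz^{\sigma-1}$ with $C>0$. Let $z_0,z_2>0$, in either order, and let $z_1$ lie strictly between them. Put $\eta=\varphi''(z_0)/(2\varphi'(z_0)^2)$, and suppose that $\Lambda=\eta\,(\varphi(z_2)-\varphi(z_0))\ge0$. Then $\varphi[z_1,z_2]/\varphi[z_0,z_1]$ is at least $1+\Lambda$ if $|\sigma|<1$, and at most $1+\Lambda$ if $\sigma>1$.*

*Proof.* This is the usual comparison with a Möbius map through the Schwarzian derivative. We may assume $\varphi(z_0)=0$, so that $1+\eta\varphi\ge1$ between $z_0$ and $z_2$. For $\psi=\varphi/(1+\eta\varphi)$,
$$
\frac{\psi[z_1,z_2]}{\psi[z_0,z_1]}=\frac1{1+\Lambda}\,\frac{\varphi[z_1,z_2]}{\varphi[z_0,z_1]} .
$$
The positive function $F=(\psi')^{-1/2}=(1+\eta\varphi)(\varphi')^{-1/2}$ is a linear combination of $z^{(1\pm\sigma)/2}$. Hence $F''=(\sigma^2-1)F/(4z^2)$. The choice of $\eta$ gives $F'(z_0)=0$.

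Consequently, as $z$ moves from $z_0$ to $z_2$, $\psi'$ increases if $|\sigma|<1$ and decreases if $\sigma>1$. The claim follows. $\square$

### B.3. Proof of the Proposition

A homothety reduces to $\ell=1$. The corresponding functions $h$ form a compact set in the uniform norm, and $J$ is continuous on it because $r>-1$. Hence a maximizer exists.

Let $\Omega$ be any maximizer, and put
$$
I_0=|\Omega|,\qquad I_1=\int_\Omega x^r,\qquad I_2=\int_\Omega y^s,\qquad \kappa=1+\frac1r+\frac1s .
$$
Then $J=\frac1r\ln I_1+\frac1s\ln I_2-\kappa\ln I_0$. With these constants fixed at their values for $\Omega$, define
$$
U(x)=\frac{x^r}{rI_1},\qquad V(y)=\frac{y^s}{sI_2},\qquad W(x,y)=U(x)+V(y)-\frac\kappa{I_0}.
$$
Both $U$ and $V$ are strictly increasing.

Consider a two-sided variation of $\Omega$ among admissible regions. Let $a_i$ be the first variation of $\ln I_i$, and let $Q$ be the second variation of the integral of the fixed function $W$ over the region. The first variation of this integral equals that of $J$. Maximality gives
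$$
\frac{a_1}r+\frac{a_2}s=\kappa a_0,\qquad Q\le\frac{a_1^2}r+\frac{a_2^2}s-\kappa a_0^2 . \tag{9}
$$
This has the following consequence.

$(\ast)$ *The form $Q$ is not positive definite on any three-dimensional space of such variations.*

Indeed, such a space contains a nonzero element with $a_0=a_1=0$. For this element (9) gives $a_2=0$ and $Q\le0$.

**Step 1. The boundary is a polygon.** Let $k=-h'$, and let $\chi$ be a Lipschitz function vanishing at $c$ and $1/c$. For small $|\varepsilon|$, the slope $k+\varepsilon\chi(k)$ is nonincreasing and lies in $[c,1/c]$. It replaces $h$ by $h+\varepsilon\delta$, where $\delta(x)=\int_x^\ell\chi(k)$.

Since $\delta/h$ is bounded, we may differentiate under the integral and obtain
$$
Q=\int_0^\ell V'(h)\,\delta^2\,dx .
$$
This is positive unless $\delta=0$. By $(\ast)$, the essential range of $k$ contains at most two points of $(c,1/c)$. So the graph of $h$ is a polygon.

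**Step 2. Variations of the polygon.** Number the edges from left to right, with slopes $k_1>\dots>k_m$. Edge $i$ joins the vertices $v_{i-1}$ and $v_i=(x_i,y_i)$. Call an edge *free* if its slope lies in $(c,1/c)$.

If $k_1/k_m<c^{-2}$, a vertical dilation makes all edges free without changing $J$, and we work with the dilated maximizer. It remains to exclude two possibilities: $m\ge3$, and $m=2$ with both edges free. Assume that one of them holds. In both, some edge other than the last is free.

Write $h=\max(L_1,\dots,L_m,0)$ with $L_i$ affine. Replace $L_i$ by $L_i+\varepsilon\delta_i$, where $\delta_i$ is affine for a free edge and constant otherwise. Put $k_{m+1}=0$ and $\delta_{m+1}=0$. The first variation is
$$
\sum_{i=1}^m\int_{x_{i-1}}^{x_i}W(x,h(x))\,\delta_i(x)\,dx .
$$
The breakpoint $x_i$ moves with velocity $(\delta_i-\delta_{i+1})(x_i)/(k_i-k_{i+1})$. Differentiating once more gives
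$$
Q=\sum_{i=1}^m\int_{x_{i-1}}^{x_i}V'(h)\,\delta_i^2\,dx+\sum_{i=1}^mW(v_i)\,\frac{\big(\delta_i(x_i)-\delta_{i+1}(x_i)\big)^2}{k_i-k_{i+1}} . \tag{10}
$$
The possible singularities $x^r$ and $y^{s-1}$ on the axes are integrable.

We shall use three first-order facts.

- $W$ has mean zero on each edge.
- $W$ is orthogonal to all affine functions on each free edge.
- $W(v_i)\le0$ for $1\le i<m$.

The first two express the vanishing of the first variation. For the third, fill in the corner at $v_i$ with a short edge of intermediate slope. The region stays admissible, and $J$ changes by $W(v_i)+o(1)$ times the added area.

**Step 3. The case $W(v_m)\ge0$.** Choose a free edge other than the last. The continuous functions $\delta$ on $[0,\ell]$ that are affine on this edge and constant on either side form a two-dimensional space of variations. Choose $\delta\ne0$ in it with $a_1=a_0$. Then (9) gives $a_2=(s+1)a_0$ and $Q\le a_2^2/(s+1)$.

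On the other hand, $a_2=I_2^{-1}\int h^s\delta$ and $\int h^{s+1}=(s+1)I_2$. Formula (10) and the Cauchy–Schwarz inequality give
$$
Q\ge\frac1{I_2}\int_0^\ell h^{s-1}\delta^2\,dx>\frac{a_2^2}{s+1}.
$$
The last inequality is strict because $\delta$ is nonzero and constant on the last edge, so it is not proportional to $h$. This is a contradiction.

**Step 4. The case $W(v_m)<0$, with $m=2$ and both edges free.** Parametrize the second edge affinely by $t\in[0,1]$, and put $D=V(y_1)$. Along this edge $dW/dt=\omega_1-\omega_2$, where
$$
\omega_1=\frac{dU}{dt}=C\,(t+\tau)^{r-1},\qquad \omega_2=-\frac{dV}{dt}=Ds\,(1-t)^{s-1},
$$
for some $C,\tau>0$. Orthogonality to affine functions and integration by parts give
$$
\int_0^1t(1-t)\,\omega_1=\int_0^1t(1-t)\,\omega_2=\frac{sD}{(s+1)(s+2)},\qquad W(v_2)=\int_0^1t^2(\omega_1-\omega_2).
$$

Let $r_0=\min(r,1)$. The function $t^{r_0-1}\big[t^2-(r_0+1)t(1-t)\big]$ has integral zero and changes sign once, from negative to positive. Since $\omega_1/t^{r_0-1}$ is nondecreasing,
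$$
\int_0^1t^2\omega_1\ge(r_0+1)\int_0^1t(1-t)\,\omega_1 .
$$
By (8), $r_0+1>1/(s+1)$. Therefore
$$
-W(v_2)<\frac{D}{(s+1)(s+2)}\Big(2-\frac s{s+1}\Big)=\frac D{(s+1)^2}.
$$

For affine $\delta$, minimizing over its slope gives $\int_0^1\omega_2\delta^2\ge D\,\delta(1)^2/(s+1)^2$. The second edge and the last vertex together contribute
$$
\frac1{k_2}\Big(\int_0^1\omega_2\,\delta^2\,dt+W(v_2)\,\delta(1)^2\Big)
$$
to (10). This is therefore positive unless $\delta$ vanishes on the second edge. Hence $Q$ is positive definite on the three-dimensional space of continuous variations that are affine on both edges, contradicting $(\ast)$.

**Step 5. The case $W(v_m)<0$, with $m\ge3$.** We show that $Q$ is positive definite on the $m$-dimensional space where all $\delta_i$ are constant.

If $r\ge1$, then $s\ge1$ and $W$ is convex along the last edge. It is nonpositive at one end and negative at the other, so its mean cannot be zero. Thus $r<1$.

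Since $r<1$, the functions $x^{r-1}$ and $y^{s-1}$ are not proportional along any edge, so $W$ is not constant there. Having mean zero, it takes positive values on each edge. On edge $i$, choose a maximal open segment on which $W>0$, with left end $P_i$ and right end $R_i$. Since $W\le0$ at $v_1,\dots,v_m$, we have $W(R_i)=0$ for all $i$, and $W(P_i)=0$ for $i\ge2$.

We will absorb each negative vertex term in (10) into the integrals over the adjacent segments $R_iv_i$ and $v_iP_{i+1}$.

Fix $1\le i<m$ with $g=-W(v_i)>0$. Write $R_i=(x^-,y^-)$ and $P_{i+1}=(x^+,y^+)$, and define the positive increments
$$
u=U(x_i)-U(x^-),\quad w=V(y^-)-V(y_i),\quad u'=U(x^+)-U(x_i),\quad w'=V(y_i)-V(y^+).
$$
They satisfy $w-u=u'-w'=g$. We claim that
$$
\frac{U[x^-,x_i]}{U[x_i,x^+]}\ \ge\ \frac{V[y_i,y^-]}{V[y^+,y_i]},\qquad\text{or equivalently}\qquad k_i\frac uw\ge k_{i+1}\frac{u'}{w'} . \tag{11}
$$

If $s\le1$, both $U$ and $V$ are concave. The first ratio in (11) is then at least $1$ and the second is at most $1$.

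Suppose that $s>1$, and introduce the positive functions
$$
\mu(x)=-\frac{U''}{U'^2}=\frac{1-r}{r\,U},\qquad \nu(y)=\frac{V''}{V'^2}=\frac{s-1}{s\,V}.
$$
The level curve $W=0$ is a graph $y=\Gamma(x)$, with $\Gamma''=(\mu-\nu)U'^2/V'$. Between $P_{i+1}$ and $R_{i+1}$ it lies strictly below its chord, because $W>0$ on the chord. Hence $\mu>\nu$ at some point of this arc.

Along the level curve $U+V$ is constant, so
$$
\frac1\nu-\frac1\mu=\Big(\frac1{s-1}+\frac1{1-r}\Big)V+\text{const}.
$$
On the arc, $V$ is largest at $P_{i+1}$. It follows that $\mu(x^+)>\nu(y^+)$.

Put $E=u+u'=w+w'$. Apply the Lemma to $U$ at $(x^+,x_i,x^-)$ and to $V$ at $(y^+,y_i,y^-)$. It gives
$$
\frac{U[x^-,x_i]}{U[x_i,x^+]}\ge1+\frac{\mu(x^+)E}2\ge1+\frac{\nu(y^+)E}2\ge\frac{V[y_i,y^-]}{V[y^+,y_i]},
$$
which proves (11).

From (11),
$$
g\Big(\frac{k_i}w+\frac{k_{i+1}}{w'}\Big)=k_i\Big(1-\frac uw\Big)+k_{i+1}\Big(\frac{u'}{w'}-1\Big)\le k_i-k_{i+1}.
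$$
The Cauchy–Schwarz inequality now gives
$$
g\,\frac{(\delta_i-\delta_{i+1})^2}{k_i-k_{i+1}}\le\frac w{k_i}\,\delta_i^2+\frac{w'}{k_{i+1}}\,\delta_{i+1}^2 .
$$
The right side is exactly the part of the integrals in (10) coming from $R_iv_i$ and $v_iP_{i+1}$.

At the last vertex, define $u$ and $w$ in the same way on $R_mv_m$. Then $-W(v_m)=w-u<w$, so this vertex term is absorbed by the integral over $R_mv_m$.

The integrals over the segments $P_iR_i$ have not been used. They contribute a positive multiple of each $\delta_i^2$. Thus $Q$ is positive definite on a space of dimension $m\ge3$, contradicting $(\ast)$. This proves the Proposition and Result 2. $\square$

## Appendix C. Proof of Result 3

Let $\Omega$, with boundary function $h$, be given by Result 1. The difference $\Delta_\theta=h_\theta-h$ has integral zero on $(0,\infty)$.

The regions $\Omega_0$ and $\Omega_\gamma$ are triangles with slopes $c$ and $1/c$. Hence $\Delta_0$ is first nonpositive and then nonnegative, while $\Delta_\gamma$ has the opposite pattern. Therefore $\int x\Delta_0\ge0\ge\int x\Delta_\gamma$, and we can choose $\theta$ with $\int x\Delta_\theta=0$.

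For this $\theta$, the function $\Delta_\theta$ is nonincreasing while $h_\theta$ has slope $1/c$. It is nondecreasing from there up to $\ell$, and it is nonnegative beyond $\ell$. So either it vanishes identically, or the set $\{\Delta_\theta<0\}$ is an interval.

In the second case, subtract from a continuous convex function $\varphi$ the affine function that agrees with it at the ends of this interval. The product of the difference with $\Delta_\theta$ is nonnegative. In both cases, therefore,
$$
\int_0^\infty\varphi\,\Delta_\theta\,dx\ge0\qquad\text{for every continuous convex }\varphi .
$$

For $r,s\ge1$, both $x^r$ and $h^s$ are convex. Hence
$$
\int x^rh_\theta\ge\int x^rh,\qquad \int\big(h_\theta^{s+1}-h^{s+1}\big)\ge(s+1)\int h^s\Delta_\theta\ge0 .
$$
So $\|X\|_r$ and $\|Y\|_s$ are at least as large for $\Omega_\theta$ as for $\Omega$. Result 1, (3) and (7) give the claim for finite $\alpha,\beta\ge3/2$. Since $\theta$ does not depend on the indices, the infinite cases follow by taking limits. $\square$

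## Appendix D. Proof of Result 4

By taking tensor powers, it is enough to treat $d=1$. Lowering the indices can only increase the product. We may therefore assume that they are finite and lie on opposite sides of $1$, while still belonging to $\mathcal D_0$. Put
$$
\sigma=\frac12-\frac1{2\alpha},\qquad \tau=\frac12-\frac1{2\beta}.
$$
Then $\sigma\tau<0$ and $\sigma+\tau>0$. Also $N_\alpha(A)=\|\Psi\|_{2\alpha}^{-1/\sigma}$ and $N_\beta(\widetilde A)=\|\widehat\Psi\|_{2\beta}^{-1/\tau}$.

Take
$$
\Psi=a\,\mathbf 1_{\{0\}}+b\,L^{-1/2}\,\mathbf 1_{\{1,\dots,L\}},\qquad a^2+b^2=1,
$$
and let $L\to\infty$. Since $2\beta>1$, the standard estimate for the Dirichlet kernel shows that the Fourier series of the second term has $L^{2\beta}$ norm comparable to $bL^\tau$.

- If $\sigma<0<\tau$, choose $b=L^\sigma$. Then $\|\Psi\|_{2\alpha}\le2$, while $\|\widehat\Psi\|_{2\beta}$ grows like $L^{\sigma+\tau}$. Thus $N_\alpha(A)$ is bounded and $N_\beta(\widetilde A)\to0$.
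- If $\tau<0<\sigma$, choose $a=L^\tau$. Then $N_\beta(\widetilde A)=O(L^{-1})$ and $N_\alpha(A)\le L^{-\tau/\sigma}$, with $-\tau/\sigma<1$.

In both cases the product tends to zero. $\square$

## References

[1] H. Maassen, J. B. M. Uffink, Generalized entropic uncertainty relations, Phys. Rev. Lett. 60 (1988) 1103–1106.

[2] S. Zozor, M. Portesi, C. Vignat, Some extensions of the uncertainty principle, Physica A 387 (2008) 4800–4808; arXiv:0709.3011.

[3] S. Zozor, G. M. Bosyk, M. Portesi, On a generalized entropic uncertainty relation in the case of the qubit, J. Phys. A 46 (2013) 465301; arXiv:1306.0409.

[4] A. E. Rastegin, Rényi formulation of the entropic uncertainty principle for POVMs, J. Phys. A 43 (2010) 155302.

[5] D. Deutsch, Uncertainty in quantum measurements, Phys. Rev. Lett. 50 (1983) 631–633.

[6] U. Larsen, Superspace geometry: the exact uncertainty relationship between complementary aspects, J. Phys. A 23 (1990) 1041–1061.

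[7] A. Luis, Quantum properties of exponential states, Phys. Rev. A 75 (2007) 052115.

[8] G. M. Bosyk, M. Portesi, A. Plastino, Collision entropy and optimal uncertainty, Phys. Rev. A 85 (2012) 012108; arXiv:1112.5903.

[9] S. Zozor, G. M. Bosyk, M. Portesi, General entropy-like uncertainty relations in finite dimensions, J. Phys. A 47 (2014) 495302; arXiv:1311.5602.

[10] S. Friedland, V. Gheorghiu, G. Gour, Universal uncertainty relations, Phys. Rev. Lett. 111 (2013) 230401.

[11] Z. Puchała, Ł. Rudnicki, K. Życzkowski, Majorization entropic uncertainty relations, J. Phys. A 46 (2013) 272002.

[12] Ł. Rudnicki, Z. Puchała, K. Życzkowski, Strong majorization entropic uncertainty relations, Phys. Rev. A 89 (2014) 052115.

[13] K. Abdelkhalek, R. Schwonnek, H. Maassen, F. Furrer, J. Duhme, P. Raynal, B.-G. Englert, R. F. Werner, Optimality of entropic uncertainty relations, Int. J. Quantum Inf. 13 (2015) 1550045; arXiv:1509.00398.

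[14] M. Jodeit, A. Torchinsky, Inequalities for Fourier transforms, Studia Math. 37 (1971) 245–276.
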